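\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Span}{\mathrm{Span}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Uplift bounds and unrecorded features: sharp limits under bounded effect modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The uplift bounds confine the probability that a treatment prevents a binary outcome to an interval, which shrinks to a point as the features become fully informative. This paper determines where that point can lie when each new feature changes the difference between the two outcome probabilities by at most $\kappa$ times what it changes their sum. First, we obtain a sharp bound in closed form, valid for any number of features of any type. It equals the lower uplift bound at $\kappa=0$, the conditional independence estimator at $\kappa=1$, and the upper uplift bound at $\kappa=\infty$. For $\kappa<1$ it is strictly tighter than the sharp bound known under nonnegative correlation of the potential outcomes. Then, we solve the problem for asymmetric restrictions and bound the effect of features that violate the restriction. Finally, we treat relative changes of risk, where the bound remains informative however many treatments are compared.
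\end{abstract}

\section{Introduction}
\label{sec:introduction}

A randomized experiment reveals how often an outcome occurs with and without a treatment. It does not reveal how often the treatment changes the outcome of an individual, because this depends on the joint distribution of two potential outcomes. In churn prevention, this distribution gives the shares of four kinds of customers: \emph{sure things} stay in any case, \emph{lost causes} leave in any case, \emph{persuadables} are retained by a marketing action, and \emph{do-not-disturbs} are driven away by it.

\citet{verhelst2022} bound these shares with the two scores of an uplift model, that is, the probabilities of churn with and without treatment given the features. They prove that their \emph{uplift bounds} close on the true value when the features determine the outcomes. They also give a point estimator, which treats the potential outcomes as independent given the features. On their telecom data, the share of persuadables is bounded by $0.52\%$ and $4.49\%$, and the point estimate is $4.29\%$. One remedy they suggest for such a wide interval is to collect better features.

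This raises a question. \emph{If features are added until the interval closes, where can it close?} With arbitrary features it can close anywhere. However, many features are mostly prognostic: a recent complaint may raise the risk of churn by three points among contacted customers and by four among the others. One such feature has little effect on the uplift, but a long sequence of them may have a large effect. We compute exactly how large.

The answer is a sensitivity analysis with one parameter $\kappa$, the largest ratio between the change that a feature makes to the uplift and the change that it makes to the sum of the scores. Unlike a correlation between potential outcomes, this ratio is identified by an experiment as soon as the feature is recorded. We obtain the following results:
\begin{itemize}
\item A sharp closed-form bound, for every $\kappa$, on the share of persuadables and on the churn reduction that further features can deliver (Theorem~\ref{thm:main}). The two uplift bounds and the point estimator are the cases $\kappa=0$, $\infty$ and $1$.
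\item The exact behavior for rare outcomes. If both scores equal $p\le1/2$ and $\kappa\le1$, the sharp lower bound on the share of lost causes is $p(2p)^\kappa/(1+\kappa)$. Nonnegative correlation gives $p^2$, and the uplift bounds give $0$.
\item An error term for arbitrary features, a proof that imposing the restriction in every order of the features gains nothing, and sharp bounds for asymmetric restrictions (Theorems~\ref{thm:violation} to~\ref{thm:interval}).
\item A bound for any number of treatments when the restriction concerns relative changes of risk (Theorem~\ref{thm:lift}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} sets up the model. The main bound is proved in Section~\ref{sec:bounds} and extended in Sections~\ref{sec:variants} and~\ref{sec:lift}. Section~\ref{sec:data} evaluates it on published churn rates, and Section~\ref{sec:conclusion} discusses its limitations.

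\section{Related work}
\label{sec:related}

The basic bounds on counterfactual probabilities are due to \citet{tian2000}. Versions that use features appear in \citet{zhang2013}, \citet{kallus2022} and \citet{verhelst2022}. They are sharp \citep{kallus2022}, so any improvement needs a further assumption.

Such assumptions usually concern the dependence between the potential outcomes. \citet{shen2013} and \citet{verhelst2022} assume conditional independence, \citet{verhelst2025} fit a Dirichlet model, and \citet{he2026} specify a copula. The closest result to ours is that of \citet{wu2024}, who give sharp bounds for any prescribed range of the conditional correlation. When this correlation is only known to be nonnegative, their upper bound is the conditional independence estimator. Going lower requires a positive floor on a correlation that is never observed. We derive the exact floor from a condition on the scores. A qualitative form of our condition, that a hidden variable acts in the same direction in both arms, is used by \citet{pena2023} to handle confounding. We know of no work that bounds the ratio of the two effects along a sequence of features.

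Our method is that of \citet{burkholder1984,burkholder1991}; see \citet{osekowski2012} for an account. The restriction is his \emph{differential subordination} of martingales, and asymmetric forms of it were studied by \citet{choi1992}. When one of the two martingales is bounded, the extremal problem is posed on a strip, where it has been studied in detail \citep{stolyarov2023,vasyunin2024}. Here both scores are probabilities, so the domain is a square. We borrow three ingredients from Burkholder: his $L^p$ function, his quadratic weak-type function, and his zigzag martingales. For $\kappa\ge1$ the weak-type function solves the symmetric problem directly. For $\kappa<1$ we show that four translates of the $L^p$ function, with the conjugate exponents $1+\kappa$ and $1+1/\kappa$, join with a continuous gradient and solve the problem on the square. To our knowledge this solution, its asymmetric version and the application to counterfactuals are new. The proofs below are self-contained.

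\section{Notation}
\label{sec:notation}

Let $Y_0,Y_1\in\{0,1\}$ be the potential outcomes without and with treatment, where $1$ stands for churn, and let $X$ be the recorded features. The treatment is randomized, so the scores $S_t(x)=P(Y_t=1\mid X=x)$ are identified. We write $S(x)=(S_0(x),S_1(x))$ and $a^+=\max\{a,0\}$. Table~\ref{tab:notation} lists the other symbols. Each of $\alpha,\beta,\gamma,\delta$ determines the other three, for instance through $\delta=\E[S_0(X)]-\beta$ and $\gamma=\E[S_1(X)]-\delta$, so it is enough to bound one of them.

\begin{table}[t]
\centering
\caption{Symbols used in the paper.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\alpha,\beta,\gamma,\delta$ & Probabilities of $(Y_0,Y_1)=(0,0),(1,0),(0,1),(1,1)$\\
$s=(s_0,s_1)$ & A pair of scores, that is, a point of the square $[0,1]^2$\\
$u=s_0-s_1$ & Uplift\\
$m=s_0+s_1-1$ & Overall level of risk\\
$\sigma=(1-|u|-|m|)/2$ & Local span, equal to $\min\{s_0,s_1,1-s_0,1-s_1\}$\\
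$Z_1,Z_2,\dots$ & Unrecorded features\\
$\Gamma=(1+\kappa)/(1-\kappa)$ & Largest ratio between the changes of the two scores ($\kappa<1$)\\
\bottomrule
\end{tabular}
\end{table}

We regard $u$, $m$ and $\sigma$ as functions on the square. Up to a sign, the coordinates $(u,m)$ are those of \citet{dawid2021}. Note that $\sigma$ is the distance to the boundary, and that $u^++\sigma=\min\{s_0,1-s_1\}$.

Let $Z_1,Z_2,\dots$ be further pre-treatment features, of any type and with any dependence. A finite sequence is padded with constants. Define
\[
S^{[k]}_t=P(Y_t=1\mid X,Z_1,\dots,Z_k),\qquad U_k=u(S^{[k]}),\qquad M_k=m(S^{[k]}),
\]
and write $\Delta U_k=U_k-U_{k-1}$ and $\Delta M_k=M_k-M_{k-1}$. The pair $S^{[k]}$ is a martingale in the square, starting from $S(X)$. The Fr\'echet inequalities, applied given $X,Z_1,\dots,Z_k$, yield the uplift bounds at stage $k$:
\begin{equation}\label{eq:uplift}
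\LB_k\le\beta\le\LB_k+\Span_k,\qquad \LB_k=\E[U_k^+],\qquad \Span_k=\E[\sigma(S^{[k]})].
\end{equation}
The lower bound has a second meaning. It is the reduction in churn obtained by treating exactly the customers with $U_k>0$, which is the best that a targeting rule based on these features can do.

\begin{definition}[Prognostic features]
Let $I$ be a compact interval. The sequence $(Z_k)$ is \emph{$I$-prognostic} if almost surely, for every $k$, we have $\Delta U_k=\tau\,\Delta M_k$ for some $\tau\in I$, which may be random and depend on $k$. It is \emph{$\kappa$-prognostic} if this holds with $I=[-\kappa,\kappa]$, that is, if
\[
|\Delta U_k|\le\kappa\,|\Delta M_k|.
\]
\end{definition}

For $\kappa<1$, this says that each feature moves the two scores in the same direction, by amounts within a factor $\Gamma$ of each other. For a binary feature, it says that its risk differences in the two arms, given the earlier features, agree within a factor $\Gamma$. For $\kappa=1$, it only says that the scores never move in opposite directions.

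\begin{definition}[Exhaustive features]
The sequence $(Z_k)$ is \emph{exhaustive} if $\Span_k\to0$.
\end{definition}

This asks that, for each individual, the features eventually determine at least one of the two outcomes. Both definitions involve only the scores. In what follows, the distribution of $X$ and the function $S$ are fixed, and a \emph{model} is any joint distribution of $X,(Z_k),Y_0,Y_1$ that agrees with them.

\section{Sharp bounds with prognostic features}
\label{sec:bounds}

Adding features moves the scores through the square, and the uplift bounds close when the scores reach its boundary. There, the conditional probability of being persuadable is $u^+$. We must therefore maximize the mean of $u^+$ over martingales that may only move in certain directions.

We say that a displacement has \emph{direction} $\tau$ if $\Delta u=\tau\Delta m$, and that it is \emph{admissible} if $\tau\in I$. A \emph{split} replaces a point $s$ by a random point of mean $s$, with at most two values, both in the square and on one admissible line through $s$. A \emph{chain} is a finite succession of splits that ends on the boundary. Each split may depend on the outcomes of the earlier ones. The next lemma is Burkholder's method in our setting.

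\begin{lemma}\label{lem:method}
Let $B$ be a continuous function on the square with the following properties.
\begin{itemize}
\item[(P1)] $B=u^+$ on the boundary.
\item[(P2)] There is a bounded measurable $g$ such that $B(s')\le B(s)+g(s)\cdot(s'-s)$ whenever $s'-s$ is admissible.
\item[(P3)] For each $n$ and $s$ there is a chain from $s$, measurable in $s$ and of length bounded in $s$, whose end point $e_n(s)$ satisfies $\E[B(e_n(s))]\to B(s)$ as $n\to\infty$.
\end{itemize}
Then $\LB_k\le\E[B(S(X))]$ for every $I$-prognostic sequence and every $k$. The values of $\beta$ in models with an exhaustive $I$-prognostic sequence form an interval with supremum $\E[B(S(X))]$. This remains true if only finite sequences of binary features are allowed.
\end{lemma}

\begin{proof}
Split $s$ between the two ends of an admissible chord of the square. By (P2), (P1) and the convexity of $u^+$, we get $B\ge u^+$ everywhere. Since $S^{[k]}$ is a martingale, (P2) also shows that $\E[B(S^{[k]})]$ is nonincreasing. Hence $\LB_k\le\E[B(S^{[k]})]\le\E[B(S(X))]$. For an exhaustive sequence, \eqref{eq:uplift} gives $\beta\le\E[B(S(X))]$.

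Conversely, given $X$, run the $n$-th chain from $S(X)$ and let $Z_k$ record the outcome of its $k$-th split. Draw $Y_0$ and $Y_1$ independently, with probabilities given by the end point. Splits preserve means, so $S^{[k]}$ is the position after $k$ splits. The sequence is thus $I$-prognostic and exhaustive, and $\beta=\E[B(e_n(S(X)))]$ by \eqref{eq:uplift} and (P1). This tends to $\E[B(S(X))]$ by dominated convergence.

Finally, two models can be mixed by a coin independent of $X$, used as the first feature. The coin changes neither score, so the possible values of $\beta$ form an interval.
\end{proof}

We now give the function for $I=[-\kappa,\kappa]$. For $0<\kappa\le1$, let $\zeta=|u|-\kappa|m|$ and
\begin{equation}\label{eq:Bsmall}
B_\kappa=u^++\sigma\,\psi(\zeta),\qquad
\psi(\zeta)=
\begin{cases}
1-\dfrac{(1+\zeta/\kappa)^{\kappa}}{1+\kappa}&\text{if }\zeta\le0,\\[10pt]
\dfrac{\kappa\,(1-\zeta)^{1/\kappa}}{1+\kappa}&\text{if }\zeta\ge0.
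\end{cases}
\end{equation}
Thus $\psi$ is the fraction of the uplift interval that remains possible. For $\kappa\ge1$, let
\begin{equation}\label{eq:Blarge}
B_\kappa=u^++\sigma-\frac{(1-\kappa|m|-u)^+\,(1-\kappa|m|+u)^+}{4\kappa}.
\end{equation}
Both formulas give $B_1=((1+u)^2-m^2)/4=s_0(1-s_1)$. We set $\bar\beta_\kappa=\E[B_\kappa(S(X))]$.

\begin{theorem}\label{thm:main}
Let $\kappa>0$. Every $\kappa$-prognostic sequence satisfies
\[
\LB_k\le\bar\beta_\kappa\qquad\text{and}\qquad\beta\le\bar\beta_\kappa+\Span_k\qquad\text{for all }k.
\]
If the sequence is exhaustive, then $\LB_0\le\beta\le\bar\beta_\kappa$. These bounds are sharp for every distribution of $X$ and every $S$: each number in $[\LB_0,\bar\beta_\kappa)$ is the value of $\beta$ in a model with a finite, exhaustive, $\kappa$-prognostic sequence of binary features.
\end{theorem}

\begin{proof}
A single split to the boundary in direction $0$ leaves $u$ unchanged and gives $\beta=\LB_0$. By Lemma~\ref{lem:method} and \eqref{eq:uplift}, it remains to check (P1) to (P3).

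\medskip\noindent\emph{Step 1: (P1) and (P2) for $\kappa\le1$.}
Property (P1) holds because $\sigma=0$ on the boundary. Write $2B_\kappa=u+W$, where $W=|u|+2\sigma\psi(\zeta)$ is even in $u$ and in $m$. Define
\[
(\ell,\theta)=
\begin{cases}
(1+\zeta/\kappa,\ 1+\kappa)&\text{if }\zeta\le0,\\
(1-\zeta,\ 1+1/\kappa)&\text{if }\zeta>0.
\end{cases}
\]
The two expressions for $\ell$ are $1-|m|+|u|/\kappa$ and $1-|u|+\kappa|m|$. Hence $2\sigma\le\ell\le1$, and $2\sigma=\ell$ when $u=0$ or $m=0$. Let $\chi=-\psi'$. On both branches,
\[
\chi=\frac{\ell^{\theta-2}}{1+\kappa},\qquad \psi''=\frac{(1-\kappa)\chi}{\kappa\ell},
\]
and $\psi$ and $\chi$ are continuous at $\zeta=0$. In the quadrant $u,m\ge0$,
\begin{equation}\label{eq:gradient}
\partial_uW=1-\psi-2\sigma\chi,\qquad \partial_mW=-\psi+2\kappa\sigma\chi.
\end{equation}
These derivatives extend continuously to the points where $\ell=0$, since $2\sigma\chi\le\ell^{\theta-1}$. On $u=0$ we have $1-\psi=\ell\chi$, so $\partial_uW=0$. On $m=0$ we have $\psi=\kappa\ell\chi$, so $\partial_mW=0$. By symmetry, $W$ is continuously differentiable on the closed square.

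In the open quadrant and away from $\zeta=0$, the second derivative of $W$ along a vector $(\Delta u,\Delta m)$ is
\[
W''=2\chi\,(\Delta u+\Delta m)(\Delta u-\kappa\Delta m)+\frac{1-\kappa}{\kappa}\,\frac{2\sigma}{\ell}\,\chi\,(\Delta u-\kappa\Delta m)^2.
\]
Replacing $2\sigma/\ell$ by $1$ and collecting terms gives
\[
W''\le\frac{1+\kappa}{\kappa}\,\chi\,(\Delta u-\kappa\Delta m)(\Delta u+\kappa\Delta m)
=\frac{\ell^{\theta-2}}{\kappa}\left((\Delta u)^2-\kappa^2(\Delta m)^2\right).
\]
By symmetry the last bound holds in all four quadrants. Moreover $\ell^{\theta-2}\le(1-|m|)^{\kappa-1}$, because $\ell\ge1-|m|$ on the first branch and $\ell^{\theta-2}\le1$ on the second.

Take a segment from $s$ to $s'$ in the open square, not contained in any of the lines $u=0$, $m=0$, $u=\pm\kappa m$. At the point $s+\lambda(s'-s)$, the concave function $1-|m|$ is at least $(1-\lambda)(1-|m(s)|)$. Taylor's formula with integral remainder, together with $\int_0^1(1-\lambda)^\kappa\,\mathrm d\lambda=1/(1+\kappa)$, gives
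\begin{equation}\label{eq:taylor}
B_\kappa(s')\le B_\kappa(s)+\nabla B_\kappa(s)\cdot(s'-s)
+\frac{\left((\Delta u)^2-\kappa^2(\Delta m)^2\right)^+}{2\kappa(1+\kappa)\,(1-|m(s)|)^{1-\kappa}},
\end{equation}
where $(\Delta u,\Delta m)$ now corresponds to $s'-s$. Every segment in the square is a limit of such segments parallel to it. So \eqref{eq:taylor} holds whenever $|m(s)|<1$, and it holds without the last term for all admissible displacements. This is (P2).

\medskip\noindent\emph{Step 2: (P3) for $\kappa<1$.}
The lines $u=\pm\kappa m$ cut the square into four convex kites, one at each corner. Fix a kite, and let $d_t\in\{s_t,1-s_t\}$ be the coordinates that vanish at its corner. Put $\omega=1/\Gamma$ for the corners $(0,0)$ and $(1,1)$, and $\omega=-1/\Gamma$ for the other two. In the coordinates $(d_0,d_1)$, the directions $\pm\kappa$ are spanned by $(\omega,1)$ and $(1,\omega)$. Inside the kite, substitution gives
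\[
\theta=\frac2{1+\omega},\qquad \sigma=\min\{d_0,d_1\},\qquad
\ell=\frac{2\left(\max\{d_0,d_1\}-\omega\min\{d_0,d_1\}\right)}{1-\omega}.
\]
Let $F=\sigma\ell^{\theta-1}/\theta$. Then $B_\kappa=(1+u-|m|)/2-F$ in the kites where $\zeta\le0$, and $B_\kappa=u^++F$ in the others. In each case the first term is affine on the kite. As long as the chain stays in the kite, it is therefore enough to follow the mean of $F$.

Start from an interior point of the square, say with $d_1\le d_0$. Split it along $(\omega,1)$ between the edge $d_1=0$ and a point $(c,c)$, where $0<c\le1/2$. On this segment $\ell$ is constant and $\sigma=d_1$, so the mean of $F$ is unchanged.

For $0<\eta<1$, put $c'=c(1+(1+\omega)\eta)$. A \emph{round} from $(c,c)$ consists of two splits:
\begin{align*}
(c,c)&\ \longrightarrow\ ((1-\omega)c,\,0)\ \text{ or }\ (c+\omega\eta c,\,c+\eta c),\\
(c+\omega\eta c,\,c+\eta c)&\ \longrightarrow\ (0,\,(1-\omega)c')\ \text{ or }\ (c',c').
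\end{align*}
The first is along $(\omega,1)$ and the second along $(1,\omega)$. All these points lie in the kite if $c'\le1/2$. The round ends either on the boundary or at $(c',c')$, the latter with probability
\[
\frac1{1+\eta}\cdot\frac{1+\omega\eta}{1+(1+\omega)\eta}=1-2\eta+O(\eta^2).
\]
If $c<1/2$, perform $n$ rounds, with $\eta$ defined by $(1+(1+\omega)\eta)^n=1/(2c)$. For the finitely many $n$ with $\eta\ge1$, use instead a single split to the boundary. Since $n\eta\to-\log(2c)/(1+\omega)$, the chain reaches the center of the square with a probability that tends to $(2c)^\theta$. Now $F=1/(2\theta)$ at the center and $F=0$ on the boundary. So the mean of $F$ tends to $(2c)^\theta/(2\theta)$, which is its value at $(c,c)$.

Finally, split the center between the ends of the chord $u=-\kappa m$. On this chord $B_\kappa=u/2+\kappa/(2+2\kappa)$ is affine, so its mean is unchanged. The chain has at most $2n+2$ splits and is explicit in $s$, which proves (P3).

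\medskip\noindent\emph{Step 3: the case $\kappa\ge1$.}
For later use we treat $I=[-\kappa_-,\kappa_+]$ with $\kappa_\pm\ge1$. Put $\bar\kappa=(\kappa_-+\kappa_+)/2$ and
\[
\xi_0=\frac{1+u+\kappa_-m}2,\qquad \xi_1=\frac{1-u+\kappa_+m}2,\qquad\text{so that}\quad \xi_0+\xi_1-1=\bar\kappa m.
\]
The parallelogram $\Pi=\{0\le\xi_0,\xi_1\le1\}$ has vertices $(u,m)=(\pm1,0)$ and $\pm(\kappa_+-\kappa_-,2)/(2\bar\kappa)$. These satisfy $|u|+|m|\le1$, so $\Pi$ lies in the square. Let $B=s_0-V$, where
\begin{equation}\label{eq:Vlarge}
V=\xi_0\xi_1/\bar\kappa\ \text{ on }\Pi,\qquad V=m^+\ \text{ elsewhere}.
\end{equation}
For $\kappa_\pm=\kappa$, this is \eqref{eq:Blarge}. On $\Pi$ we have $\xi_0\xi_1\ge(\xi_0+\xi_1-1)^+$, with equality on its sides. So $V$ is continuous and $V\ge m^+$, with equality outside the interior of $\Pi$. Since $s_0-m^+=u^++\sigma$, (P1) follows.

For a direction $\tau\in I$ we have $4\Delta\xi_0\Delta\xi_1=(\tau+\kappa_-)(\kappa_+-\tau)(\Delta m)^2\ge0$. Thus, on an admissible line, $V$ is convex inside $\Pi$, where it lies above the convex function $m^+$, and it equals $m^+$ outside. Its slope can only increase at the junctions, so it is convex on the whole chord. This gives (P2), using $\nabla V$ in the interior of $\Pi$ and a subgradient of $m^+$ elsewhere.

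For (P3), split an interior point of $\Pi$ to the sides of $\Pi$, in either of the directions $\kappa_+$ and $-\kappa_-$. One of $\xi_0,\xi_1$ stays constant, so the mean of $V$ is unchanged. Now consider an interior point of the square with $\xi_1\notin(0,1)$. Its line of direction $\kappa_+$ meets $m=0$ at $u=1-2\xi_1\notin(-1,1)$, so $m$ does not change sign on the corresponding chord. Splitting to the ends of this chord preserves the mean of $V=m^+$. If $\xi_0\notin(0,1)$, use the direction $-\kappa_-$ in the same way.
\end{proof}

\subsection{Relation to existing bounds and estimators}

The function $B_\kappa$ tends to $u^+$ as $\kappa\to0$ and to $u^++\sigma$ as $\kappa\to\infty$. So $\bar\beta_\kappa$ runs from the lower to the upper uplift bound. At $\kappa=1$ it passes through $\E[S_0(X)(1-S_1(X))]$, the population value of the point estimator of \citet{verhelst2022}. If no feature of an exhaustive sequence moves the scores in opposite directions, that estimator is the largest possible value of $\beta$.

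For $\kappa<1$ the bound is strictly smaller, unless the span is already zero. Indeed, each admissible step satisfies $\Delta s_0\Delta s_1\ge\Gamma\|\Delta s\|^2/(1+\Gamma^2)$, and a chain ends at distance at least $\sigma$ from its start. By the orthogonality of martingale increments and (P3),
\[
B_\kappa\le s_0(1-s_1)-\frac{\Gamma}{1+\Gamma^2}\,\sigma^2.
\]
Our assumption is thus stronger than the nonnegative correlation considered by \citet{wu2024}, and Theorem~\ref{thm:main} says exactly how much it gains.

Two cases, with constant scores, $\kappa<1$ and an exhaustive sequence, show the size of the gain. If $s_0=s_1=p\le1/2$, the sharp bound on the share of lost causes is
\begin{equation}\label{eq:rare}
\delta\ge\frac{p\,(2p)^\kappa}{1+\kappa}.
\end{equation}
As $p\to0$, this exceeds the independence value $p^2$ by an unbounded factor. The corresponding correlation is asymptotic to $(2p)^\kappa/(1+\kappa)$, so no constant floor on the correlation reproduces the bound. Equation~\eqref{eq:rare} also shows that small effects accumulate. For any fixed $\kappa>0$ and a rare enough outcome, almost all the customers who churn when left alone may be persuadable, even though the average uplift is zero.

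If instead $u\ge\kappa|m|$, the sharp bound on the share of do-not-disturbs is
\[
\gamma\le\frac{\kappa\sigma}{1+\kappa}\,(1-u+\kappa|m|)^{1/\kappa},
\]
which is at most $\kappa\sigma e^{1-u/\kappa}$. The usual monotonicity assumption $\gamma=0$ is then correct up to an error exponentially small in $u/\kappa$.

\subsection{Estimation from an uplift model}

Given fitted scores $\widehat S$ and a test sample $x^{(1)},\dots,x^{(N)}$, the bound can be estimated by
\[
\frac1N\sum_{i=1}^NB_\kappa\big(\widehat S(x^{(i)})\big).
\]
For $\kappa\le1$, errors in the scores are not amplified. On both branches of \eqref{eq:Bsmall} we have $1-\psi\ge\ell\chi$ and $\psi\ge\kappa\ell\chi$. The two derivatives in \eqref{eq:gradient} are therefore nonnegative and nonpositive respectively, and $|\partial_uW|+|\partial_mW|=1-2(1+\kappa)\sigma\chi\le1$. Hence $|\partial B_\kappa/\partial s_t|\le1$ for $t=0,1$. Given the training data, the bias of the estimate is at most $\E|\widehat S_0(X)-S_0(X)|+\E|\widehat S_1(X)-S_1(X)|$.

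\section{Sensitivity to the assumption}
\label{sec:variants}

The restriction in Theorem~\ref{thm:main} allows no exceptions, refers to one order of the features, and treats the two arms alike. We examine these three points in turn.

\subsection{Features that violate the restriction}

Rare or small violations have a small effect, which is quadratic in the changes of the scores.

\begin{theorem}\label{thm:violation}
For $0<\kappa\le1$, any sequence of features and any $n$,
\[
\beta\le\bar\beta_\kappa+\Span_n+\frac1{2\kappa(1+\kappa)}\sum_{k=1}^n
\E\left[\frac{\left((\Delta U_k)^2-\kappa^2(\Delta M_k)^2\right)^+}{(1-|M_{k-1}|)^{1-\kappa}}\right],
\]
where the fraction is read as $0$ when $|M_{k-1}|=1$.
\end{theorem}

\begin{proof}
When $|M_{k-1}|=1$, the scores are at a corner of the square and no longer move. Otherwise, apply \eqref{eq:taylor} to $S^{[k-1]}$ and $S^{[k]}$. The gradient term has mean zero. Sum over $k$, and use $\beta\le\E[B_\kappa(S^{[n]})]+\Span_n$.
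\end{proof}

\subsection{Order of the features}

One may be willing to assume more, namely that each feature obeys the restriction given \emph{any} subset of the others. This does not improve the bound. The proof uses the secret sharing scheme of \citet{shamir1979}.

\begin{theorem}\label{thm:order}
Each number in $[\LB_0,\bar\beta_\kappa)$ is the value of $\beta$ in a model with finitely many finite-valued features that are exhaustive and $\kappa$-prognostic in every order.
\end{theorem}

\begin{proof}
Take the binary features $Z_1,\dots,Z_n$ from Theorem~\ref{thm:main}, and a prime field with more than $n$ elements. Let $f_j$ be a polynomial of degree at most $j-1$ with $f_j(0)=Z_j$, whose other coefficients are uniform and independent of everything else. Define new features $Z'_i=(f_1(i),\dots,f_n(i))$ for $i=1,\dots,n$.

Consider any $k$ of the new features. For $j\le k$ they determine $f_j$, that is, $Z_j$ and some independent noise. For $j>k$, by interpolation, the $k$ observed values of $f_j$ are uniform, and independent of the other polynomials and of $X,Z_1,\dots,Z_n,Y_0,Y_1$. The scores given $X$ and these $k$ features are therefore $S^{[k]}$. Every order produces the same sequence of scores.
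\end{proof}

\subsection{Asymmetric restrictions}

If the treatment halves the risk, a typical feature may move $S_1$ about half as much as $S_0$. This calls for a general interval $I=[\tau_-,\tau_+]$, with $\tau_-<\tau_+$. The result is easiest to state for $\delta$. We define a function $V_I$ in two cases.

\begin{itemize}
\item[(a)] If $I\not\subset(-1,1)$, let $V_I$ be the function \eqref{eq:Vlarge} with $\kappa_+=\max\{1,\tau_+\}$ and $\kappa_-=\max\{1,-\tau_-\}$.
\item[(b)] If $I\subset(-1,1)$, the admissible slopes $\Delta s_1/\Delta s_0=(1-\tau)/(1+\tau)$ fill an interval $[L/\Gamma,L\Gamma]$, for unique $L>0$ and $\Gamma>1$. Exchanging the two arms if necessary, which leaves $\delta$ unchanged, assume $L\ge1$. Put $\kappa=(\Gamma-1)/(\Gamma+1)$ and $v=s_0-B_\kappa$, and let
\[
z=Ls_0-\frac12-\frac{s_1-1/2}{\Gamma},\qquad h=\min\{z^+,L-1\},\qquad
V_I(s)=\frac{v(Ls_0-h,\,s_1)+hs_1}{L}.
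\]
\end{itemize}

\begin{theorem}\label{thm:interval}
The values of $\delta$ in models with an exhaustive $I$-prognostic sequence form an interval with infimum $\E[V_I(S(X))]$. Its supremum is $\E[\min\{S_0(X),S_1(X)\}]$ if $0\in I$. Otherwise it is $\E[S_0(X)-V_J(S_0(X),1-S_1(X))]$, where $J=[1/\tau_+,1/\tau_-]$.
\end{theorem}

\begin{proof}
For the infimum, we check that $B=s_0-V_I$ satisfies (P1) to (P3).

In case (a), $I\subset[-\kappa_-,\kappa_+]$, so Step~3 gives (P1) and (P2). At least one of $\kappa_+$ and $-\kappa_-$ lies in $I$, and we use it for the first split. If $-\kappa_-\notin I$, then $\kappa_-=1$ and $\xi_0=s_0$. A point with $\xi_0\notin(0,1)$ is then already on the boundary, so the chain never needs this direction. The case $\kappa_+\notin I$ is symmetric. This gives (P3).

In case (b), use the coordinates $(r_0,r_1)=(Ls_0,s_1)$ on the rectangle $[0,L]\times[0,1]$. The admissible slopes become $[1/\Gamma,\Gamma]$. Let $C$ be the chord $u=-\kappa m$ of the unit square, which has slope $\Gamma$ and passes through the center. Around its lower half $v=s_1(1-\psi(u+\kappa m))$, and around its upper half $v=s_0-(1-s_1)\psi(-u-\kappa m)$. Since $\psi(0)=\kappa/(1+\kappa)$ and $\psi'(0)=-1/(1+\kappa)$, we get
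\begin{equation}\label{eq:chord}
v=\frac{s_1}{1+\kappa}\quad\text{and}\quad\frac{\partial v}{\partial s_0}=s_1\qquad\text{on }C.
\end{equation}
The function $w=LV_I=v(r_0-h,r_1)+hr_1$ has three pieces. On $z\le0$ it is $v$, restricted to the left of $C$. On $z\ge L-1$ it is a translate of $v$, restricted to the right of $C$, plus an affine function. On the band between them, $(r_0-h,r_1)$ lies on $C$ and $w=r_1(z+1/(1+\kappa))$.

By \eqref{eq:chord}, the gradient of $w$ is $\nabla v(r_0-h,r_1)+(0,h)$ on all three pieces, so it is continuous. In the band, the second derivative of $w$ along $(1,a)$ is $2a(1-a/\Gamma)$, which is nonnegative for admissible slopes $a$. The two other pieces are convex along admissible lines by Step~1. This gives (P2). On the boundary of the unit square $v=s_0s_1$, so on the boundary of the rectangle $w=(r_0-h)r_1+hr_1=r_0r_1$. This gives (P1).

For (P3), split a point of the band along the slope $\Gamma$, on which $w$ is affine, to the bottom and top edges. In the two other pieces, use the chains of Step~2. For large $n$ these stay in one kite until a last split along $C$, so they never cross $C$. For the remaining $n$, use any split to the boundary.

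We turn to the supremum. If $0\in I$, one split in direction $0$ attains the upper uplift bound on $\delta$. Otherwise, replace $Y_1$ by $1-Y_1$. This exchanges $u$ and $m$, turns $I$ into $J$, and turns $\delta$ into $\E[S_0(X)]-\delta$. The first part then applies.
\end{proof}

\section{Relative changes and several treatments}
\label{sec:lift}

For rare outcomes, features are often compared through the factor by which they multiply the risk. On this scale the bound takes a simpler form, which extends to $K\ge2$ treatments $t=0,\dots,K-1$. As long as all $K$ scores are positive, let
\[
R_{t,k}=S_t^{[k]}/S_t^{[k-1]}-1.
\]
For $\Gamma>1$, we say that the features have \emph{$\Gamma$-comparable relative effects} if, almost surely and for each $k$, the $K$ numbers $R_{t,k}$ are either all zero, or of one sign and within a factor $\Gamma$ of each other. Nothing is required once a score has reached zero. Let $\delta_K$ be the probability that $Y_t=1$ for every $t$, the share of customers whom no action retains.

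\begin{theorem}\label{thm:lift}
Suppose that the features have $\Gamma$-comparable relative effects, and that $S_t^{[k]}\to Y_t$ almost surely for every $t$. Then
\[
\delta_K\ge\E\Big[\prod_tS_t(X)^q\Big],\qquad q=\frac{\Gamma}{\Gamma+K-1}.
\]
The bound is sharp if, almost surely,
\begin{equation}\label{eq:cone}
\max_tS_t(X)^{\Gamma+K-1}<\prod_tS_t(X).
\end{equation}
\end{theorem}

\begin{proof}
Fix a step that starts with positive scores, and let $R=q\sum_tR_{t,k}$. Then
\[
|R|\ge q\left(1+\frac{K-1}\Gamma\right)\max_t|R_{t,k}|=\max_t|R_{t,k}|.
\]
If $R>-1$ and $R\ne0$, we have $R_{t,k}/R\in[0,1]$, and the concavity of the logarithm gives $\log(1+R_{t,k})\ge(R_{t,k}/R)\log(1+R)$. Multiplying by $q$ and summing,
\[
\prod_t(1+R_{t,k})^q\ge1+R.
\]
This is also true if $R\le-1$ or $R=0$. Since $R$ has conditional mean zero, $\prod_t(S_t^{[k]})^q$ is a bounded submartingale. It converges to $\prod_tY_t$, which proves the bound.

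For sharpness, fix $s=S(x)$ and choose $\Gamma'\in(1,\Gamma)$ so close to $\Gamma$ that \eqref{eq:cone} still holds with $\Gamma'$. Put
\[
q'=\frac{\Gamma'}{\Gamma'+K-1},\qquad \Lambda=-q'\sum_t\log s_t,\qquad
\lambda_j=\frac{-\log s_j-\Lambda/\Gamma'}{1-1/\Gamma'}>0.
\]
Then $\sum_j\lambda_j=\Lambda$ and $\lambda_t+(\Lambda-\lambda_t)/\Gamma'=-\log s_t$. For each $j$, perform the following step $n$ times, with $\varepsilon=\lambda_j/n$. Let $a_j=1$, and let $a_t=(e^{\varepsilon/\Gamma'}-1)/(e^\varepsilon-1)$ for $t\ne j$. The vector of relative changes is $(e^\varepsilon-1)a$ with probability $e^{-\varepsilon}$, and $-a$ otherwise. It has mean zero, and it obeys the restriction for large $n$, since $a_t\to1/\Gamma'$ for $t\ne j$.

The second outcome sends score $j$ to zero. In that case we stop, draw the outcomes independently from the current scores, and reveal them with one more feature. The first outcome multiplies score $j$ by $e^\varepsilon$ and the others by $e^{\varepsilon/\Gamma'}$. If it occurs at every step, all scores end at $1$. So all outcomes equal $1$ with probability $e^{-\Lambda}=\prod_ts_t^{q'}$. Choose $\Gamma'$ and $n$ measurably in $x$, let $\Gamma'\to\Gamma$, and apply dominated convergence.
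\end{proof}

For two treatments, the bound reads
\[
\delta\ge\E\big[(S_0(X)S_1(X))^{(1+\kappa)/2}\big],\qquad\kappa=\frac{\Gamma-1}{\Gamma+1}.
\]
This is the conditional independence formula with a smaller exponent, and it has the same order $p^{1+\kappa}$ as \eqref{eq:rare}. Condition~\eqref{eq:cone} then excludes only boundary cases. Indeed, the submartingale gives $(S_0S_1)^q\le\min\{S_0,S_1\}$, which for positive scores is \eqref{eq:cone} with a weak inequality.

With many treatments, the difference from independence is much larger. If all scores are at least $p$, then $\delta_K\ge p^{qK}\ge p^\Gamma$ \emph{for every $K$}. By comparison, when all scores equal $p$, independence gives $p^K$, and the Fr\'echet lower bound is zero as soon as $K(1-p)\ge1$.

\section{Illustration with published data}
\label{sec:data}

\citet{verhelst2022} report churn rates of $4.85\%$ in the control group and $4.03\%$ in the target group. We use only these two numbers and treat them as exact, so the calculation illustrates the bounds and is not an inference about the campaign. We take $X$ constant, which means that the restriction applies to all features, including those that the company recorded. For $0.01\le\kappa\le1$, Equation~\eqref{eq:Bsmall} becomes
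\[
\bar\beta_\kappa=0.0485-\frac{0.0403}{1+\kappa}\left(0.0888+\frac{0.0082}{\kappa}\right)^\kappa.
\]

\begin{table}[t]
\centering
\caption{Sharp upper bounds, in percent, for $S_0=4.85\%$ and $S_1=4.03\%$. The Fr\'echet bounds on $\beta$ are $0.82\%$ and $4.85\%$.}\label{tab:data}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $\Gamma$ & $\beta$ (Theorem~\ref{thm:main}) & $\gamma$ (Theorem~\ref{thm:main}) & $\beta$ (Theorem~\ref{thm:lift})\\
\midrule
$1/10$ & $11/9$ & 1.78 & 0.96 & 1.61\\
$1/5$ & $3/2$ & 2.62 & 1.80 & 2.48\\
$1/3$ & $2$ & 3.39 & 2.57 & 3.29\\
$1/2$ & $3$ & 3.98 & 3.16 & 3.92\\
$1$ & $\to\infty$ & 4.65 & 3.83 & 4.65\\
$\ge1.09$ & -- & 4.85 & 4.03 & --\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:data} gives the results, which are close on the two scales. If the effect of each feature in one arm is at most $1.5$ times its effect in the other, more than half of the Fr\'echet interval is excluded. No targeting rule built on such features can then reduce churn by more than $2.62$ points, whether or not the features are exhaustive. Since the bound is sharp, it also shows that such features can still triple the $0.82$ points gained by contacting everyone.

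\section{Conclusion}
\label{sec:conclusion}

We have determined where the uplift bounds can close when each new feature modifies the treatment effect by a bounded multiple of its prognostic effect. The answer is explicit, holds for any number of features, and places the two uplift bounds and the conditional independence estimator on a single scale.

The approach has limitations. By Theorem~\ref{thm:main}, the existence of exhaustive $\kappa$-prognostic features is compatible with any experimental data, so it cannot be tested while they remain unrecorded. Recorded features can serve as a benchmark for $\kappa$, in the spirit of \citet{altonji2005}, but they do not determine it. If the outcomes are partly random given all features, the remaining span must be added to the bound on $\beta$, and we do not claim that this sum, or the error term of Theorem~\ref{thm:violation}, is sharp.

Two problems remain open. The first is to include a contact cost $c$, which replaces $u^+$ by $(u-c)^+$ and would give the largest profit that further features can bring. The second is to find the sharp bound for more than two treatments when the restriction concerns risk differences.

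\end{document}
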